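\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newcommand{\BR}{\mathbb R}
\newcommand{\MZ}{\mathbb Z}
\newcommand{\MP}{\mathbb P}
\newcommand{\MQ}{\mathbb Q}
\newcommand{\ME}{\mathbf E}
\newcommand{\CE}{\mathcal E}
\newcommand{\CF}{\mathcal F}
\newcommand{\CH}{\mathcal H}
\newcommand{\md}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}

\title[TCI under Oblique Reflection]{Transportation Cost Inequalities under Oblique Reflection: Asymmetric Collisions, Jackson Networks, and an Iterated Logarithm}
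\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pal and Sarantsev showed that normal reflection in a convex domain preserves Talagrand's transportation inequality on path space, with a dimension-free constant. We ask what remains of this under oblique reflection. For the gaps between competing Brownian particles with asymmetric collisions, the constant is still dimension-free. For the reflected Brownian motion of a Jackson network with $d$ stations and flow rates at most one, the inequality holds on $[0,T]$ with a constant of order $T\log\log d$, whatever the routing, the deterministic drift and the starting point. This order is sharp in the worst case, even for constant drifts.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

Let $\MP$ and $\MQ$ be Borel probability measures on a Polish metric space. For $p\ge1$, their Wasserstein distance $W_p(\MP,\MQ)$ is the infimum of $[\ME\,\mathrm{dist}(X,X')^p]^{1/p}$ over pairs with $X\sim\MP$ and $X'\sim\MQ$. The relative entropy $\CH(\MQ\mid\MP)$ equals $\int\log(\md\MQ/\md\MP)\,\md\MQ$ when $\MQ\ll\MP$, and is infinite otherwise.

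\begin{defn}
We write $\MP\in T_p(C)$ if the {\it transportation cost-information (TCI) inequality}
$$
W_p(\MP,\MQ)^2\le 2C\,\CH(\MQ\mid\MP)
$$
holds for all $\MQ$.
\end{defn}

These inequalities originate with Marton \cite{Marton} and Talagrand \cite{Talagrand}. They imply that every $1$-Lipschitz function has variance at most $C$ and exceeds its mean by $r$ with probability at most $e^{-r^2/2C}$. For Wiener measure and for diffusions they were proved in \cite{FU,DGW}, and for normally reflected diffusions in \cite{Wang,BM}. Pal \cite{Pal} and Pal and Shkolnikov \cite{PalShk} treated reflected Brownian motion in an orthant through the Lipschitz constant of the Skorokhod map, with bounds that grow with the dimension. Pal and Sarantsev \cite{PS} then proved that Brownian motion with covariance $A$, normally reflected in any convex domain, satisfies $T_2(T\norm A)$ on $[0,T]$. Their reason is that normal reflection never increases the distance between two solutions.

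Oblique reflection does increase this distance. It appears as soon as collisions between competing particles are asymmetric, and it is the usual situation for queueing networks. We determine what it costs in these two models. For gaps between particles the constant stays dimension-free. For networks the worst-case loss is a factor of exact order $\log\log d$. To our knowledge, the best general bound that follows from known facts loses a factor $d$; it comes from the contraction of the $\ell^1$ distance between solutions.

\subsection{Notation}
We write $\norm\cdot$ for the Euclidean norm and the associated operator norm, and $e_i$ for the standard basis vectors. Inequalities and suprema of vectors are coordinatewise, while $A\le A'$ compares quadratic forms. As in \cite{PS}, path space $C([0,T],\BR^d)$ carries the norm $\sup_t\norm{x(t)}$. Starting points are deterministic.

\subsection{TCI inequalities for asymmetric collisions}
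The following model is due to Karatzas, Pal and Shkolnikov \cite{KPS}.

\begin{defn}
Take $g_1,\dots,g_N\in\BR$, $\sigma_1,\dots,\sigma_N>0$, $q_1,\dots,q_{N-1}\in(0,1]$ and independent standard Brownian motions $B_k$. The {\it ranked particles} $Y_1\le\dots\le Y_N$ solve
$$
\md Y_k=g_k\,\md t+\sigma_k\,\md B_k+q_{k-1}\,\md L_{k-1}-(1-q_k)\,\md L_k .
$$
Here $L_0=L_N=0$. For $0<k<N$ the process $L_k$ is continuous, nondecreasing, and grows only when the {\it gap} $Z_k:=Y_{k+1}-Y_k$ vanishes.
\end{defn}

The case $q_k\equiv1/2$ is the one in \cite{PS}, and $q_k\equiv1$ gives Brownian queues in tandem.

\begin{thm}\label{thm:gaps}
For all $N\ge2$, all parameters as above and every starting point, the law of $(Z_1,\dots,Z_{N-1})$ satisfies $T_2(C)$ with $C=4T\max_k\sigma_k^2$. The factor $4$ cannot be replaced by a smaller absolute constant.
\end{thm}

\begin{rmk}
Since $T_2(C)$ passes to weak limits \cite[Lemma 2.2]{DGW}, the bound extends to finitely many gaps of any infinite system with bounded $\sigma_k$ which is a limit of its finite truncations. No such bound holds for the positions. If $q_k\equiv\sigma_k\equiv1$, then $Y_1$ is a free Brownian motion, and the $1$-Lipschitz functional $N^{-1/2}\sum_kY_k(T)$ is at least $\sqrt N\,Y_1(T)$. Its upper tail forces $C\ge NT$.
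\end{rmk}

\subsection{TCI inequalities for networks}
The gap process belongs to a larger family. Fix $d\ge2$. A {\it routing matrix} is a nonnegative $d\times d$ matrix $P=(p_{ij})$ with zero diagonal, row sums at most one and spectral radius less than one. Put $R=I-P^\top$. By \cite{HR}, each continuous $x:[0,T]\to\BR^d$ with $x(0)\ge0$ determines a unique continuous pair $(z,l)$ such that $z=x+Rl\ge0$, $l(0)=0$, and $l_i$ is nondecreasing and grows only when $z_i=0$. Moreover,
\begin{equation}\label{eq:fixed}
l(t)=\sup_{s\le t}\bigl(P^\top l(s)-x(s)\bigr)^+ .
\end{equation}
We write $z=\Gamma(x)$.

\begin{defn}
Let $z_0\in\BR^d_+$, let $g:[0,T]\to\BR^d$ be deterministic and integrable, and let $W$ be a centered Brownian motion with covariance $A$. The corresponding {\it reflected Brownian motion} (RBM) is $Z=\Gamma\bigl(z_0+\int_0^\cdot g(s)\,\md s+W\bigr)$. Its law is denoted by $\MP$.
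\end{defn}

A {\it network} with $d$ {\it stations} is a routing matrix together with a vector of {\it flow rates} $\lambda>0$ such that the {\it arrival rates} $\alpha:=\lambda-P^\top\lambda$ are nonnegative. Set
$$
A_\lambda:=R\diag(\lambda)+\diag(\lambda)R^\top,\qquad \lambda_*:=\max_i\lambda_i .
$$

\begin{asmp}\label{asmp}
$A\le A_\lambda$ for some network $(P,\lambda)$.
\end{asmp}

The heavy traffic limit of a Jackson network is an RBM with $A=A_\lambda$; see \cite{Reiman}. For general interarrival and service times with squared coefficients of variation at most $c$, where $c\ge1$, the limit has $A\le A_{c\lambda}$. Some link between $A$ and $P$ is needed. If $A=I$, and $d-1$ stations started at zero all feed one station started far from zero, then the last coordinate of $Z(T)$ has variance of order $dT$ when $g=0$.

The next two theorems are our main results.

\begin{thm}\label{thm:upper}
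Under Assumption~\ref{asmp}, $\MP\in T_2(C)$ with
$$
C=80\,T\lambda_*\log(3+2\log_2d).
$$
If in addition all entries of $P$ are $0$ or $1$, one can take $C=4T\lambda_*$.
\end{thm}

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every sufficiently large $d$ and every $T>0$ there are a network with $d$ stations and $\lambda_*\le1$, a constant drift and a starting point, such that the RBM with $A=A_\lambda$ does not satisfy even $T_1(c\,T\log\log d)$.
\end{thm}

The diagonal of $A_\lambda$ is $2\lambda$, and $A_\lambda\le4\diag(\lambda)$ by \eqref{eq:energy} below. Thus $2\lambda_*\le\norm{A_\lambda}\le4\lambda_*$, and we can state the answer in the form used in \cite{PS}.

\begin{cor}
Let $c_d$ be the least number such that the RBM of every network with $d$ stations, with $A=A_\lambda$, satisfies $T_2(c_dT\norm A)$. Then $c_d\asymp\log\log d$ as $d\to\infty$.
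\end{cor}

If $\lambda_ip_{ij}=\lambda_jp_{ji}$ for all $i,j$ and $A=A_\lambda$, then $A^{-1/2}Z$ is normally reflected, and \cite{PS} gives $T_2(T\norm A)$. The iterated logarithm therefore requires routing which is both random and nonreversible. The networks in Theorem~\ref{thm:lower} are built for the purpose: they have large drifts and starting points, and some very small flow rates.

Several ingredients are borrowed. Derivatives of an RBM are known to be products of projection matrices; see \cite{BCSG}, and Banerjee and Brown \cite{BB}, who read these products as a random walk in a random environment. We run all such walkers along the route of a single customer, where they cannot overtake one another. This turns the problem into one about the square variation of a martingale. The iterated logarithm in square variation was found by Taylor \cite{Taylor}, and for random walks by Qian \cite{Qian} and Lewko and Lewko \cite{LL}. Lemma~\ref{lem:variation} is a variant of their upper bounds, and its proof uses the relation between truncated variation and two-sided reflection (compare \cite{LM}). The lower bound does not follow from their results, since a network with few stations cannot remember an optimal partition. We overcome this with a family of intervals which is almost invariant under a dilation, in the manner of a F\o lner set.

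\section{Proofs}

We regard $h\in\BR^d$ as a function on stations, equal to zero at an exterior state $\partial$. To {\it update} station $i$ is to replace $h(i)$ by $(Ph)(i)$. The matrix of this operation is $U_i=I-e_ie_i^\top(I-P)$, so that
\begin{equation}\label{eq:transpose}
U_i^\top v=v-v_iRe_i .
\end{equation}
A {\it schedule} is a finite, possibly empty, sequence $i_1,\dots,i_s$ of stations. We identify it with $U=U_{i_1}\cdots U_{i_s}$. A {\it walker} reads the schedule from left to right, and at the $r$th entry takes one step according to $P$ if it stands at $i_r$. The missing mass of $P$ leads to $\partial$. Then $(Uh)(i)$ is the mean of $h$ at the final position of a walker started from $i$.

Subtracting two copies of \eqref{eq:fixed} gives the coordinatewise bound
\begin{equation}\label{eq:crude}
\sup_t|l(t)-l'(t)|\le(I-P^\top)^{-1}\sup_t|x(t)-x'(t)| .
\end{equation}

\begin{lemma}\label{lem:schedule}
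Suppose that $\norm{A^{1/2}U}\le\beta$ for every schedule $U$. If $x'=x+A^{1/2}\int_0^\cdot\gamma(s)\,\md s$, then
\begin{equation}\label{eq:Lip}
\sup_t\norm{\Gamma(x')(t)-\Gamma(x)(t)}\le\beta\int_0^T\norm{\gamma(s)}\,\md s .
\end{equation}
Consequently $\MP\in T_2(\beta^2T)$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the closed convex hull of the matrices $U^\top$. It is compact and closed under multiplication, and $\norm{SA^{1/2}}\le\beta$ for $S\in\mathcal S$. Put $\pi_i(y)=y+y_i^-Re_i$. By \eqref{eq:transpose},
$$
\pi_i(y')-\pi_i(y)=\bigl(\theta U_i^\top+(1-\theta)I\bigr)(y'-y)\quad\text{for some }\theta\in[0,1].
$$
Apply $\pi_1,\dots,\pi_d$ to $y$ cyclically. The iterates have the form $y+Rl$, where $l$ starts at zero and each step replaces $l_i$ by $((P^\top l)_i-y_i)^+$. By induction $l$ increases and stays below $(I-P^\top)^{-1}y^-$. Hence the iterates converge to a point $\pi(y)=y+Rl\ge0$ with $l\ge0$ and $l\cdot\pi(y)=0$. Also $\pi(y')-\pi(y)=S(y'-y)$ for some $S\in\mathcal S$.

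Replace $x$ by a step function on a grid $(t_k)$, and put $z(t_k)=\pi\bigl(z(t_{k-1})+x(t_k)-x(t_{k-1})\bigr)$. Do the same for $x'$. Iterating, we get
$$
z'(t_k)-z(t_k)=\sum_{j\le k}S_{j,k}A^{1/2}\int_{t_{j-1}}^{t_j}\gamma(s)\,\md s,\qquad S_{j,k}\in\mathcal S,
$$
which gives \eqref{eq:Lip} on the grid. The accumulated pushing satisfies \eqref{eq:fixed} for the step input, by the one-dimensional Skorokhod formula in each coordinate. So \eqref{eq:crude} allows us to send the mesh to zero.

By \eqref{eq:Lip}, $Z$ is the image of a standard Brownian motion under a map which is $\beta\sqrt T$-Lipschitz for the Cameron--Martin distance. Wiener measure satisfies $T_2(1)$ for this distance \cite{FU}, and a Lipschitz map multiplies the constant by at most the square of its Lipschitz constant \cite[Lemma 2.1]{DGW}.
\end{proof}

The following elementary fact replaces the contraction property of normal reflection. If $\Phi$ is a nondecreasing map between sets of consecutive integers, then
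\begin{equation}\label{eq:monotone}
\sum_n\bigl(a_{\Phi(n)}-a_{\Phi(n-1)}\bigr)^2\le4\sum_ma_m^2 .
\end{equation}
Indeed, each index $m$ occurs in at most two terms with $\Phi(n)\ne\Phi(n-1)$.

For a process $M$ and an interval $I$, we write $M(I)$ for the increment of $M$ over $I$. Nothing in the next lemma except $M$ needs to be adapted.

\begin{lemma}\label{lem:variation}
Let $M$ be an $L^2$-bounded discrete-time martingale with $M_0=0$, and fix $r_1,\dots,r_J>0$. Let $(I_m)$ be a random finite family of disjoint intervals, and let $f_m$ be random numbers with $|f_m|\in\bigcup_j(r_j/2,r_j]$. Then
$$
\ME\sum_m|f_mM(I_m)|\le4\Bigl[\log(1+2J)\cdot\ME M_\infty^2\cdot\ME\sum_mf_m^2\Bigr]^{1/2}.
$$
\end{lemma}

\begin{proof}
By Skorokhod embedding \cite[Theorem A.1]{HH}, we may assume that $M_n=B(\tau_n)$, where $B$ is a standard Brownian motion and the stopping times $\tau_n$ increase to $\tau$, with $\ME\tau=\ME M_\infty^2$. Put $\kappa=\frac12\log(1+2J)$ and
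$$
D_r^\pm=\sup\sum_I\bigl(\pm rB(I)-|I|-\kappa r^2\bigr),
$$
where the supremum is over finite families of disjoint subintervals of $(0,\tau]$. We claim that $\ME D_r^\pm\le\ME\tau/(2J)$. By scaling and symmetry it suffices to treat $D_1^+$.

Let $\md Y=\md B-\md t+\md l^--\md l^+$ be reflected at both ends of $[0,\kappa]$, with $Y(0)=0$. Then $B(I)-|I|\le\kappa+l^+(I)$, so $D_1^+\le l^+(\tau)$. The function $\chi(y)=e^{2y}-1-2y\ge0$ has $\chi(0)=\chi'(0)=0$ and $\frac12\chi''-\chi'=2$. It\^o's formula gives $\chi'(\kappa)\,\ME l^+(\tau)\le2\,\ME\tau$. Since $\chi'(\kappa)=4J$, the claim follows.

Round each $|f_m|$ up to some $r_j\le2|f_m|$, and group the intervals by $j$ and by the sign of $M(I_m)$. This gives
$$
\ME\sum_m|f_mM(I_m)|\le\ME\Bigl[\tau+4\kappa\sum_mf_m^2+\sum_{j,\pm}D_{r_j}^\pm\Bigr]\le2\,\ME M_\infty^2+4\kappa\,\ME\sum_mf_m^2 .
$$
Apply this to $cM$ and optimize over $c>0$.
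\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $(V_n)_{n\ge0}$ be the route of a customer: $V_0=\partial$, the station $V_1$ has distribution $\alpha$, and afterwards $V$ is a Markov chain with matrix $P$, absorbed at $\partial$. In this proof $\ME$ is integration against this finite measure, of mass $\sum_i\alpha_i$. Lemma~\ref{lem:variation} applies to it by homogeneity. The length of the route has exponential tails, and $\ME\sum_n1(V_n=i)=\lambda_i$. Expanding the square, we get
\begin{equation}\label{eq:energy}
\CE(h):=h\cdot A_\lambda h=2\sum_i\lambda_ih(i)\bigl(h(i)-Ph(i)\bigr)=\ME\sum_{n\ge1}\bigl(h(V_n)-h(V_{n-1})\bigr)^2 .
\end{equation}
We also write $\norm h_\lambda^2:=\sum_i\lambda_ih(i)^2=\ME\sum_nh(V_n)^2$.

Fix a schedule $U=U_{i_1}\cdots U_{i_s}$ and put $u=Uh$. Start one walker at every index of the route, and let all of them use the route for their steps. An update of $i$ acts on indices by $\varphi_i(n)=n+1(V_n=i)$. This map is nondecreasing, and so is $\Phi=\varphi_{i_s}\circ\dots\circ\varphi_{i_1}$. Put $\xi_n=h(V_{\Phi(n)})$ and $\CF_n=\sigma(V_0,\dots,V_n)$. Then $\xi_0=0$, and the Markov property gives
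$$
u(V_n)=\ME[\xi_n\mid\CF_n],\qquad n\ge1 .
$$
For $n\ge2$ we therefore have
$$
u(V_n)-u(V_{n-1})=\ME[\xi_n-\xi_{n-1}\mid\CF_{n-1}]+\Delta_n,\qquad\Delta_n:=u(V_n)-\ME[u(V_n)\mid\CF_{n-1}],
$$
and the two terms are orthogonal. For $n=1$ the increment is $\ME[\xi_1-\xi_0\mid\CF_1]$. Jensen's inequality and \eqref{eq:monotone} now yield
\begin{equation}\label{eq:split}
\CE(u)\le4\norm h_\lambda^2+S,\qquad S:=\ME\sum_{n\ge2}\Delta_n^2 .
\end{equation}
If the entries of $P$ are $0$ or $1$, then $S=0$, and Lemma~\ref{lem:schedule} proves the second assertion.

In general $\ME\Delta_n^2=\ME\Delta_nu(V_n)=\ME\Delta_n\xi_n$, so
$$
S=\ME\sum_mh(V_m)\sum_{n\ge2:\,\Phi(n)=m}\Delta_n .
$$
The inner sums are increments of a martingale over disjoint intervals. Suppose that the nonzero values of $|h|$ lie in $J$ intervals of the form $(r/2,r]$. Lemma~\ref{lem:variation} gives $S\le4[S\log(1+2J)]^{1/2}\norm h_\lambda$. Hence, by \eqref{eq:split},
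\begin{equation}\label{eq:scales}
\CE(Uh)\le20\log(1+2J)\,\norm h_\lambda^2 .
\end{equation}

Finally, let $\norm h=1$. Write $h=h'+h''$, where $h''$ consists of the entries of modulus at most $1/d$. Inequality \eqref{eq:scales} with $J=\lceil\log_2d\rceil$ applies to $h'$ and to each $e_i$, and $\sum_i|h''(i)|\le1$. Since $\CE^{1/2}$ is a seminorm,
\begin{equation}\label{eq:beta}
\CE(Uh)\le80\lambda_*\log(3+2\log_2d).
\end{equation}
As $A\le A_\lambda$, Lemma~\ref{lem:schedule} completes the proof.
\end{proof}

For the lower bound we first show that \eqref{eq:beta} has the right order. Call a network {\it acyclic} if no route can visit a station twice.

\begin{prop}\label{prop:network}
For every sufficiently large integer $K$ there are an acyclic network with $\lambda_*\le1$, a schedule $U$ and a vector $h\ne0$ such that
$$
\CE(Uh)\ge\frac{\log K}{400}\,\norm h^2 ,
$$
and both the number of stations and the length of the schedule are at most $\exp(K^{16})$.
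\end{prop}

The customer will toss coins along the route. On each of about $K^4$ scales, we choose among $K$ adjacent time intervals the one with the largest sum, and send its walkers to a prescribed station. Doing this on one scale slightly dilates all finer scales. The prescribed positions must therefore be almost invariant under these dilations.

\begin{proof}
All terms $o(1)$ refer to $K\to\infty$. They are uniform in the level $j$ and in the coins introduced below. Set
\begin{gather*}
n=K^2,\qquad\rho=1+1/n,\qquad\nu=n(n+1),\qquad J=\lfloor K^4/2\rfloor,\qquad D=6K^3,\\
\omega=K^6(n+1)^n,\qquad b=\omega\nu^{n+1+J},\qquad N=\omega b^J .
\end{gather*}
Note that $N\le\exp(K^9)$ for large $K$.

\smallskip
\textbf{Step 1. Blocks.} A {\it block of type} $a\in\{0,\dots,n-1\}$ is an interval
$$
\rho^a\bigl(K^6q+(0,1]\bigr),\qquad q\in\MZ .
$$
Its length lies in $[1,3)$. Since $\omega$ is an integer multiple of every $\rho^aK^6$, the blocks of each type form an $\omega$-periodic family, and each block lies in one {\it cell} $(\omega q,\omega(q+1)]$. Per unit length, the blocks have total length $K^{-4}$, and their number is some $\mu\in[K^{-4}/3,K^{-4}]$.

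A block with left endpoint $c$ is {\it isolated} if no other block has its left endpoint within distance $2D$ of $c$. In that case its {\it window} is $(c-D,c+D]$. Windows are disjoint. Each lies in one cell, because multiples of $\omega$ are left endpoints of blocks of all types.

For $a\ne a'$, the denominator of $\rho^{a-a'}$ in lowest terms is at least $n^{|a-a'|}$. So the left endpoints of type $a$, taken modulo $\rho^{a'}K^6$, are equidistributed over at least $n^{|a-a'|}$ equally spaced points. The proportion of blocks of type $a$ which are not isolated is thus at most
$$
\sum_{a'\ne a}\bigl(4DK^{-6}+n^{-|a-a'|}\bigr)=o(1).
$$

An isolated block $I=(c,c+w]$ has $K$ {\it candidates} $I-sw$, $0\le s<K$. To the $s$th candidate we attach an increasing piecewise affine homeomorphism of $\BR$, as follows. It translates the candidate onto $I$. It has slope $\rho$ on the adjacent interval of length $nsw$ to the left of the candidate, and slope $\rho^{-1}$ on the adjacent interval of length $(n+1)sw$ to the right. Elsewhere, and in particular outside the window, it is the identity. All breakpoints, and all endpoints of blocks, candidates and windows, lie in $\nu^{-n}\MZ$. Each affine piece has its intercept in $\nu^{-n-1}\MZ$.

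For $1\le j\le J$, objects of {\it level} $j$ are obtained by dilating this picture by $b^j$ and restricting to $(0,N]$. There are $\mu Nb^{-j}$ blocks of level $j$. By the choice of $b$, all endpoints and breakpoints of level $j$ are integers, and for $j\ge2$ they are endpoints of cells of level $j-1$.

Let $\eps_1,\dots,\eps_N$ be independent fair signs, and put $M(I)=\sum_{t\in I\cap\MZ}\eps_t$. In each window of each level, the {\it winner} is the candidate with the largest value of $M$, ties going to the least $s$. The {\it window map} is the homeomorphism attached to the winner. Let $G_j$ be the composition of all window maps of level $j$, and put
$$
G=G_J\circ\dots\circ G_1 .
$$
Note that $G_j$ maps every cell of level $j$ or higher onto itself.

\smallskip
\textbf{Step 2. Most blocks are images of winners.} We claim that, at each level, a proportion $1-o(1)$ of the blocks are images under $G$ of winners of that level. Call these blocks {\it matched}.

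Fix the coins, and write the slope of $G_i$ at $x$ as $\rho^{k_i(x)}$. Over each cell of level $i$, the mean of $k_i$ has modulus at most $3K\mu\le3K^{-3}$, and the mean of $k_i^2$ is at most $2D\mu\le12/K$. For $i\ge2$, the function $k_i$ is constant on cells of level $i-1$. After subtraction of their cell means, the functions $k_i$ are therefore orthogonal. So $\bar k_j:=\sum_{i>j}k_i$ has root mean square on $(0,N]$ at most
$$
3JK^{-3}+(12J/K)^{1/2}=O(K^{3/2}).
$$
It is constant on cells of level $j$, and $|\bar k_j|\le K^{7/4}$ on a proportion $1-o(1)$ of them.

On any cell of level $j$, the map $G_J\circ\dots\circ G_{j+1}$ is affine, say $x\mapsto\rho^{\bar k_j}x+y$. The intercept $y$ is a sum of intercepts from levels above $j$, each multiplied by at most $J$ factors $\rho^{\pm1}\in\nu^{-1}\MZ$. Hence
$$
y\in b^{j+1}\nu^{-n-1-J}\MZ=b^j\omega\MZ .
$$
This map therefore sends a level $j$ block of type $a$ in the cell onto a level $j$ block of type $a+\bar k_j$, provided $0\le a+\bar k_j<n$. Since $K^{7/4}=o(n)$, a proportion $1-o(1)$ of the blocks of level $j$ are isolated and satisfy this condition. The winner of such a block is preserved by $G_1,\dots,G_{j-1}$ and is sent onto the block by $G_j$. Different winners have different images, which proves the claim.

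\smallskip
\textbf{Step 3. A large correlation.} A {\it slot} is an isolated block which meets no block of a higher level. Slots are deterministic and disjoint. For a slot $I$ of level $j$, put $f_I=b^{j/2}$. Blocks of levels above $j$ are unions of cells of level $j$, and they cover a proportion at most $JK^{-4}\le1/2$ of $(0,N]$. So a proportion at least $1/2-o(1)$ of the blocks of each level are slots, and
\begin{equation}\label{eq:mass}
\Bigl(\frac1{12}-o(1)\Bigr)N\le\sum_If_I^2\le\frac N2 .
\end{equation}
Put $\xi_t=f_I$ if $G(t)$ lies in a slot $I$, and $\xi_t=0$ otherwise. Then $\sum_t\eps_t\xi_t=\sum_If_IM(G^{-1}I)$. With $\theta=\sqrt{\log K}$, we claim that
\begin{equation}\label{eq:correlation}
\ME\sum_{t=1}^N\eps_t\xi_t\ge\theta N/14 .
\end{equation}

By Step 2, the sum of $f_I^2$ over unmatched slots is $o(N)$. By Lemma~\ref{lem:variation} with $r_j=b^{j/2}$, these slots contribute $o(\theta N)$ to the left side of \eqref{eq:correlation}.

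A candidate of level $j$ contains between $b^j$ and $3b^j$ coins, and $b\ge K^6$. By the Berry--Esseen theorem, its sum exceeds $\theta b^{j/2}$ with probability at least $K^{-2/3}$. So the winner $I'$ fails to do so with probability at most $\exp(-K^{1/3})$. The Cauchy--Schwarz inequality gives $\ME(\theta-b^{-j/2}M(I'))^+=o(1)$. Multiplying by $b^j$ and summing over all windows, we find that the matched slots contribute at least $\theta(\sum_If_I^2-o(N))-o(N)$. Now \eqref{eq:correlation} follows from \eqref{eq:mass}.

\smallskip
\textbf{Step 4. The network.} For $1\le t\le N$, let $\psi_t$ apply the maps of all windows with right endpoint $t$, lower levels first. Windows are nested or disjoint, and maps of disjoint windows commute. Hence $G=\psi_N\circ\dots\circ\psi_1$. Since $\psi_s$ is the identity on $[s,\infty)$, we have $G(t)=\psi_N\circ\dots\circ\psi_t(t)$. In this composition the point is moved at most once by each level, by an affine map with slope $1$ or $\rho^{\pm1}$ and integer intercept. All its intermediate positions thus lie in the grid $\mathbb G=\nu^{-J}\MZ\cap[0,N]$. Let $\psi_{N+1}$ send each slot to its right endpoint and fix all other points. This map is also nondecreasing.

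The {\it memory} $\mathsf m_t$ consists of $\eps_t$ and, for each window containing $t$, the sums of the coins up to time $t$ in its $K$ candidates. It is a function of $(t,\mathsf m_{t-1},\eps_t)$, and it takes at most $2(2N+1)^{JK}$ values. The pair $(t,\mathsf m_t)$ determines $\psi_t$, so we may write $\psi_t=\psi_{t,\mathsf m_t}$. The memory $\mathsf m_{N+1}$ is empty.

Customers arrive at total rate one and pass through phases $t=1,\dots,N+1$. In phase $t$ a customer tosses $\eps_t$ (if $t\le N$) and visits the {\it gate} $(t,\mathsf m_t)$. The customer then visits the {\it lane} of stations $(t,\mathsf m_t,y)$, $y\in\mathbb G$, in increasing order of $y$. This route is a Markov chain. The stations which it can reach form an acyclic network, and their number $d_0$ is at most $\exp(K^{15})$. In the last lane, let $h$ equal $f_I$ at the right endpoint of each slot $I$. Let $h=0$ everywhere else. By \eqref{eq:mass}, $\max h^2\le\norm h_\lambda^2\le N$.

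The schedule has stages $t=1,\dots,N+1$. Within a lane, updates are made in increasing order of $y$. Stage $t$ has two parts.
\begin{enumerate}
\item[(a)] If $t\le N$, update all gates of phase $t$, and then all stations $(t,\mathsf m,y)$ with $y<t$.
\item[(b)] If $t\ge2$, do the following for each $x\in\mathbb G\cap[0,t-1]$, in decreasing order of $x$. Update all stations $(t-1,\mathsf m,y)$ with $y\ge x$, then all gates of phase $t$, then all stations $(t,\mathsf m,y)$ with $y<\psi_{t,\mathsf m}(x)$.
\end{enumerate}
The schedule has length at most $d_0^2$.

Consider walkers started at gates. A walker at a gate of phase $t\le N$ waits until part (a) of stage $t$, which takes it to position $t$ of its lane. In part (b), a walker at position $x$ of a lane of phase $t-1$ waits until the turn of $x$, and is then carried to position $\psi_t(x)$ of the next lane. Neither walker moves again during this stage, because $\psi_t$ is nondecreasing and at most $t$ on $[0,t-1]$. So a walker started at the gate of phase $t$ finishes at position $\psi_{N+1}(G(t))$ of the last lane. With $u=Uh$, this means that
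$$
u(t,\mathsf m_t)=\ME[\xi_t\mid\eps_1,\dots,\eps_t].
$$

In \eqref{eq:energy}, keep only the increments $\delta_t$ of $u$ on entering the gates $t=1,\dots,N$. The state preceding the gate is independent of $\eps_t$, so $\ME\eps_t\delta_t=\ME\eps_t\xi_t$. By the Cauchy--Schwarz inequality and \eqref{eq:correlation},
$$
\CE(u)\ge\sum_{t=1}^N\ME\delta_t^2\ge\sum_{t=1}^N(\ME\eps_t\xi_t)^2\ge\frac{N\log K}{196}.
$$

\smallskip
\textbf{Step 5. The Euclidean norm.} The function $h$ is supported on the last lane. Every customer visits each station of this lane exactly once, so $\lambda_i=1$ there, and $\norm h^2=\norm h_\lambda^2\le N$. All other flow rates are probabilities of visits, so $\lambda_*\le1$. The last display now proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Brownian scaling we may take $T=1$. Take $(P,\lambda)$, $U=U_{i_1}\cdots U_{i_s}$ and $h$ from Proposition~\ref{prop:network}, with $\norm h=1$. Put $u=Uh$ and $m=\lceil\exp(K^{16})\rceil$. We call the stations of this network {\it main} stations. We first find an input which forces the faces to be hit in the order of the schedule. We then produce this input from a constant drift by adding stations.

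\smallskip
\textbf{Step 1. An input which follows the schedule.} Put $a=10m^3$, and divide $[1/2,1]$ into $s$ equal intervals. Define smooth paths $z^0,l^0$ with $l^0(0)=0$ as follows. Inside the $r$th interval, $z^0_{i_r}$ descends from $a$ to $0$, stays there while $l^0_{i_r}$ increases by $a$, and returns to $a$. Apart from this, all coordinates of $z^0$ equal $a$, and those of $l^0$ are constant. The pair solves the Skorokhod problem for $x^0=z^0-Rl^0$. We can arrange that the first two derivatives of each $x^0_i$ are $O(m^5)$.

Call a continuous input $x$ {\it good} if $|x_i(t)-x_i^0(t)|\le2m$ for all $i,t$. The entries of $(I-P^\top)^{-1}$ are at most one, by acyclicity. So by \eqref{eq:crude} a good input has $|l_i-l^0_i|\le2m^2$ and $|z_i-z_i^0|\le2m+2m^3<a$. Consequently no pushing occurs on $[0,1/2]$. On the $r$th interval only coordinate $i_r$ is pushed, and by a positive amount.

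Suppose that $x$ and $x'(t)=x(t)+\min(2t,1)v$ are both good. Their solutions differ by $v$ at time $1/2$. Let them differ by $\delta$ at the start $t_r$ of the $r$th interval, and put $i=i_r$. On this interval the pushing equals $-\min_t\,[z_i(t_r)+x_i(t)-x_i(t_r)]$, and likewise for $x'$. The two amounts differ by $-\delta_i$, so at the end of the interval the solutions differ by $\delta-\delta_iRe_i=U_i^\top\delta$. Therefore
\begin{equation}\label{eq:exact}
h\cdot\bigl(\Gamma(x')(1)-\Gamma(x)(1)\bigr)=h\cdot U^\top v=u\cdot v .
\end{equation}

\smallskip
\textbf{Step 2. Constant drift.} Put $n_1=m^{12}$, $n_2=m^{40}$ and $\eta=\pi m^{-68}/4$. For large $m$, the function $-x_i^0(t)-m^6\sqrt t$ is convex on $[0,1]$. It is within distance $2$ of its linear interpolation on the grid of mesh $1/n_1$. Write this interpolation as
$$
-a-g_it+\sum_{0<k<n_1}c_{ik}(t-k/n_1)^+,\qquad c_{ik}\ge0 .
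$$
Give main station $i$ the starting point $a$ and the drift $g_i$.

Now attach {\it helper} stations to $i$. Each has arrival rate $\eta$, receives no other customers, and routes all its customers to $i$. There are two kinds:
\begin{enumerate}
\item[(a)] for each $0<k<n_1$, one helper with starting point $c_{ik}k/n_1$ and drift $-c_{ik}$;
\item[(b)] $n_2$ helpers with starting point $0$ and drift $0$.
\end{enumerate}
The total arrival rate of the helpers is less than one. So the enlarged acyclic network has flow rates at most $2$, and it has at most $m^{42}$ stations.

In the RBM of the enlarged network, the helpers are independent one-dimensional reflected Brownian motions with variance parameter $2\eta$. The main coordinates equal $\Gamma(x)$, where $\Gamma$ belongs to the main network and
$$
x_i(t)=a+g_it+W_i(t)-\sum_{\text{helpers }j\text{ of }i}l_j(t).
$$

For a helper of kind (a), $l_j(t)$ differs from $c_{ik}(t-k/n_1)^+$ by at most $\sup|W_j|$. The expected sum of all these errors is $O(mn_1\sqrt\eta)=o(1)$.

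The sum of $l_j(t)$ over the helpers of $i$ of kind (b) has mean $2n_2\sqrt{\eta t/\pi}=m^6\sqrt t$ and variance at most $2\eta n_2=O(m^{-28})$. Apply Chebyshev's inequality at the grid points, and use monotonicity between them. With probability $1-o(1)$, these sums are within $2$ of $m^6\sqrt t$ for all $i$ and $t$.

Finally, with probability $1-o(1)$ we have $\sup|W_i|\le m/2$ for all main stations $i$. Altogether,
\begin{equation}\label{eq:close}
\sup_{i,t}|x_i(t)-x_i^0(t)|\le m\quad\text{with probability }1-o(1).
\end{equation}

\smallskip
\textbf{Step 3. A shift with bounded entropy.} By \eqref{eq:energy}, the covariance is additive in the arrival rates. So the driving noise is a sum of two independent Brownian motions, the first of which lives on the main stations and has covariance $A_\lambda$. Add to the first one the path $\min(2t,1)v$, where $v=A_\lambda u/\sqrt{\CE(u)}$. Let $Z'$ be the resulting reflected process, and $\MQ$ its law. The shift equals $A_\lambda^{1/2}\int_0^\cdot\gamma$, with $\norm\gamma=2$ on $[0,1/2]$ and $\gamma=0$ afterwards. Hence $\CH(\MQ\mid\MP)\le1$.

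The shift does not affect the helpers, and $\norm v\le\norm{A_\lambda}^{1/2}\le2$. On the event \eqref{eq:close} both inputs are thus good, and \eqref{eq:exact} gives
$$
h\cdot(Z'(1)-Z(1))=\sqrt{\CE(u)}\ge\tfrac1{20}\sqrt{\log K}.
$$
Off this event the left side is $O(\sqrt{\log K})$, by \eqref{eq:Lip} and \eqref{eq:beta} for the main network. The functional $z\mapsto h\cdot z(1)$ is $1$-Lipschitz, so $W_1(\MP,\MQ)\ge\frac1{21}\sqrt{\log K}$ for large $K$. Thus $\MP\in T_1(C)$ forces $C\ge(\log K)/882$.

Given a large $d$, take $K=\lfloor(\log d)^{1/17}\rfloor$. Then $m^{42}\le d$, and we add isolated stations of rate one to reach exactly $d$. Dividing the process by $\sqrt2$ halves all flow rates and the constant. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gaps}]
The gaps form an RBM in dimension $N-1$, with $p_{k,k+1}=q_k$ and $p_{k,k-1}=1-q_k$. The sites $0$ and $N$ play the role of $\partial$, and the spectral radius is less than one because every $q_k$ is positive. With $h(0)=h(N)=0$, the covariance is given by
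$$
h\cdot Ah=\sum_{k=1}^N\sigma_k^2\bigl(h(k)-h(k-1)\bigr)^2 .
$$
Realize an update of $k$ as the random map of $\{0,\dots,N\}$ which sends $k$ to $k+1$ with probability $q_k$, sends it to $k-1$ otherwise, and fixes all other sites. This map is nondecreasing. Composing independent maps along a schedule gives a random nondecreasing $\Phi$ with $(Uh)(k)=\ME h(\Phi(k))$. By Jensen's inequality and \eqref{eq:monotone},
$$
Uh\cdot AUh\le4\max_k\sigma_k^2\,\norm h^2 .
$$
Lemma~\ref{lem:schedule}, which also holds in dimension one, gives the inequality.

For sharpness, take $\sigma_k\equiv1$ and send all initial gaps to infinity. Then $Z-Z(0)$ converges in law to a Brownian motion with drift and covariance $A$. So a constant valid for all starting points is at least $T\norm A=4T\cos^2(\pi/2N)$, which tends to $4T$.
\end{proof}

\end{document}
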